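\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Universality Results for Clustering: The Axioms Do Not Restrict What Can Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strazzeri and S\'anchez-Garc\'ia showed that Kleinberg's clustering axioms become compatible when Consistency is weakened to Monotonic Consistency. We determine which notions of cluster can be learned from random samples under these axioms. For bounded densities on $\R^D$, $D\ge2$, every similarity-invariant notion that can be learned at all is learned by a permutation-invariant algorithm that satisfies Scale Invariance, Richness and Monotonic Consistency on every input. Examples are the $k$-means partition and the basins of attraction of a Morse density. We prove the same universality for Scale Invariance and Kleinberg's original Consistency, using the labels of the points, and with Richness holding outside $\log_2n+6$ of the $n$ points. The two consistency axioms differ in finer respects. Under Monotonic Consistency one can also retain the exact number of clusters and robustness to corrupted data, whereas under Consistency one cannot.
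\end{abstract}
\end{frontmatter}

\section*{Introduction}

There are two established ways to justify a clustering algorithm. In the statistical approach, the data are a sample from a distribution that has true clusters, and the algorithm should recover them as the sample grows. The true clusters may be the cells of an optimal set of $k$ centres \cite{pollard}, or the basins of attraction of the modes of the density \cite{fukunaga,chacon,acq}. In the axiomatic approach there is no distribution, and the algorithm should obey certain rules on every input.

The best known rules are Kleinberg's Scale Invariance, Richness and Consistency, which no algorithm satisfies together \cite{kleinberg}. Strazzeri and S\'anchez-Garc\'ia \cite{ssg} removed the contradiction by changing one axiom. Their \emph{Monotonic Consistency} allows only those transformations in which one expansive function acts on all distances between clusters, and its inverse acts on all distances within clusters. They proved compatibility with an instance of \emph{Morse Clustering}, and asked whether other algorithms satisfy the three axioms and whether there is a uniqueness theorem.

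Behind both questions is a more basic one: can an algorithm obey the axioms and also find the true clusters? The possibility theorem of \cite{ssg} leaves this open, since on a random sample its algorithm returns only clusters of vanishing relative size (Remark \ref{rem:sir}). One might expect the axioms to favour some notions of cluster, such as connected components, and to exclude others, such as $k$-means.

In this article, we show that they exclude none. Under mild conditions on the distributions, any notion of cluster that some method learns from samples is also learned by an algorithm satisfying Scale Invariance, Richness and Monotonic Consistency. This remains true for Kleinberg's unweakened Consistency, if Richness is waived on logarithmically many points. In both cases the axioms hold exactly, for all distances, Euclidean or not.

The proofs share one idea. By committing itself on a vanishing fraction of the points, an algorithm can obtain information that no permitted transformation alters, and it may then use that information freely. For Monotonic Consistency, it suffices to keep a small \emph{anchor} set inside one cluster. For Consistency, we use \emph{probe} points, each of which records one comparison by joining a cluster or remaining alone. On a random sample, either kind of information determines the geometry of the data. The constructions are existence proofs, and we make no claim about rates of convergence or running time.

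\textit{Related work.} Positive axiomatic results are known when the number of clusters is fixed \cite{zadeh}, when the axioms concern quality measures \cite{bendavid}, and when the output is a hierarchy \cite{carlsson}. Kuroda et al.\ \cite{kuroda} recently showed that uncountably many hierarchical methods satisfy analogues of Kleinberg's axioms, and that each of them must report all sufficiently well separated clusters. Closest to our aim are \cite{cohen}, which requires Consistency only when the optimal number of clusters is unchanged, and \cite{klopotek}, which reconciles $k$-means with versions of the axioms on data with wide gaps. We assume no separation between clusters, and we treat all learnable notions of cluster at once.

Several of our tools have precedents. Lemma \ref{lem:rigid} is a variant, for sets of positive measure, of uniqueness theorems for ordinal embedding and unfolding \cite{kleindessner,ariascastro,abk}, and it uses the double simplex of Beckman and Quarles \cite{beckman}. The probes are inspired by virtual implementation in social choice \cite{matsushima,abreu}, where a small perturbation of the outcome removes a monotonicity constraint. We also use averaging over subsamples as in consensus clustering \cite{monti}, nearest neighbour clustering \cite{bubeck}, and the idea of Berger's unordered codes \cite{berger}.

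\textit{Overview of results.} Section \ref{sec:setting} defines learning and shows how to estimate the error of a partition from approximate distances. Section \ref{sec:anchor} proves universality for Monotonic Consistency in Euclidean space (Theorem \ref{thm:mono}). Section \ref{sec:probe} proves universality for Consistency in complete separable metric spaces (Theorem \ref{thm:cons}), and identifies three properties that Consistency does rule out (Theorem \ref{thm:imp}). Section \ref{sec:char} combines these into our main result (Theorem \ref{thm:main}) and applies it to Morse densities and to $k$-means (Corollary \ref{cor:examples}).

\section{Axioms and Learning}\label{sec:setting}
In this section, we recall the axioms, describe the statistical setting, and prove a lemma used by both of our algorithms.

\subsection{The axioms}
Let $X=[n]=\{1,\dots,n\}$, with $n\ge3$. A \emph{distance} $d$ assigns a positive number to each unordered pair of distinct points of $X$, and we set $d(i,i)=0$. No triangle inequality is required. A \emph{clustering algorithm} $F$ assigns a partition of $[n]$ to each distance on $[n]$, for every $n\ge3$. A pair is \emph{inner} for a partition $\cP$ if it lies in one cluster, and \emph{outer} otherwise.

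A distance $d'$ is a \emph{$\cP$-transformation} of $d$ if $d'\le d$ on inner pairs and $d'\ge d$ on outer pairs. It is a \emph{$\cP$-monotonic transformation} \cite{ssg} if $d'=\eta^{-1}\circ d$ on inner pairs and $d'=\eta\circ d$ on outer pairs, where $\eta\colon[0,\infty)\to[0,\infty)$ is continuous, $\eta(0)=0$, and $\eta(x)-\eta(y)\ge x-y$ for $x\ge y$. We consider the following properties.
\begin{itemize}
\item \textbf{Scale Invariance}: $F(\alpha d)=F(d)$ for all $\alpha>0$.
\item \textbf{Richness}: Every partition of $X$ is an output of $F$.
\item \textbf{Almost-Richness}: There is $W\subseteq X$, with $|W|\le\log_2n+6$, such that every partition of $X\setminus W$ is the restriction of an output of $F$.
\item \textbf{Consistency}: $F(d')=F(d)$ for every $F(d)$-transformation $d'$ of $d$.
\item \textbf{Monotonic Consistency}: $F(d')=F(d)$ for every $F(d)$-monotonic transformation $d'$ of $d$.
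\item \textbf{Permutation Invariance}: $F$ commutes with relabellings of $X$.
\end{itemize}

\begin{theorem}[{Kleinberg \cite[Theorems 3.1 and 3.2]{kleinberg}}]\label{thm:kleinberg}
A non-empty set of partitions of $X$ is the range of a scale-invariant and consistent algorithm on $X$ if and only if it is an antichain, that is, no member refines another.
\end{theorem}

\begin{lemma}\label{lem:compare}
Let $d'$ be a $\cP$-monotonic transformation of $d$, and let $e,e'$ be pairs.
\begin{itemize}
\item[(i)] If $e$ and $e'$ are both inner or both outer, then $d(e)\le d(e')$ if and only if $d'(e)\le d'(e')$.
\item[(ii)] If $e$ is inner and $d(e)<d(e')$, then $d'(e)<d'(e')$.
\end{itemize}
\end{lemma}
\begin{proof}
Both $\eta$ and $\eta^{-1}$ are strictly increasing, and $\eta^{-1}\le\eta$.
\end{proof}

We call $d$ \emph{two-level} for a partition $\cP\ne\{X\}$ if there are $a<b$ with $d=a$ on inner pairs and $d=b$ on outer pairs. Then $d$ determines $\cP$, and every $\cP$-monotonic transformation of $d$ is two-level for $\cP$.

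\subsection{Learning a clustering}
A \emph{model} consists of a complete separable metric space $M$, a Borel probability measure $\mu$ for which all points and spheres are null, and a \emph{target} partition $\cT=\{T_1,\dots,T_k\}$ of $M$ into Borel sets of positive measure. The model is \emph{Euclidean} if $M=\R^D$ and $\mu$ has a density. An independent sample $x_1,x_2,\ldots$ from $\mu$ induces a distance $d_n$ and a partition $\cT_n$ on $[n]$.

Let $\Delta(\cP,\cQ)$ be the fraction of pairs that are inner for exactly one of $\cP$ and $\cQ$ (one minus the Rand index). This is a metric, and reassigning one point changes it by at most $2/n$. If $\cQ$ has $k$ clusters, each with at least $pn$ points, then
\begin{equation}\label{eq:few}
|\cP|<k\quad\Longrightarrow\quad\Delta(\cP,\cQ)\ge(p/k)^2,
\end{equation}
because some cluster of $\cP$ contains at least $pn/k$ points from each of two clusters of $\cQ$.

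\begin{definition}
A method $G$ \emph{learns} a model if $\Delta(G(d_n),\cT_n)\to0$ in probability. It \emph{counts} the model if, in addition, $|G(d_n)|=k$ with probability tending to one. It learns a Euclidean model \emph{robustly} if, for every sequence $r_n=o(n)$, we have $\sup_d\Delta(G(d),\cT_n)\to0$ in probability. The supremum is over all \emph{$r_n$-corruptions}: distances obtained by moving at most $r_n$ sample points anywhere in $\R^D$, keeping all points distinct.
\end{definition}

We write \emph{whp} for `with probability tending to one', and $o_P(1)$ for a quantity tending to zero in probability. Events defined by quantifying over distances are analytic or coanalytic, so they are measurable once the probability space is completed.

\begin{remark}\label{rem:sir}
The algorithm \texttt{SiR-Morse} of \cite{ssg} learns no model. Each step of its flow goes to a nearest neighbour with a larger label. Since labels are exchangeable, the flow from a random point makes $L$ or more steps with probability at most $1/(L+1)!$. No step is longer than the first, which has length $o_P(1)$. Hence two random points lie in different clusters whp.
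\end{remark}

\begin{definition}
A \emph{reference method} is a Borel, scale-invariant clustering method $G$, defined on a Borel set of distances that is closed under scaling. It is \emph{stable} on a model if, for each $m\ge3$, almost surely $d_m$ is in the domain of $G$ and $G$ is constant on a neighbourhood of $d_m$ in that domain.
\end{definition}
Stability says only that the output is determined by the input to finite precision. We remove this hypothesis for bounded densities in Section \ref{sec:char}.

By inner regularity, for each $\eps>0$ there are compact sets $K_q\subseteq T_q$ whose union $K$ has $\mu(K)>1-\eps$. Different $K_q$ are more than $3\delta$ apart, for some $\delta>0$. We call $K$ an \emph{$\eps$-core with margin $\delta$}.

\subsection{Estimating the error of a partition}\label{sec:loss}
Fix a reference method $G$ and an integer $N$. Suppose that, for $3\le m\le\log N$, we are given a set $\cK_m$ of distances on $[N]$, which we think of as the candidates for the observed distance. An \emph{$m$-tuple} $\tau$ is an ordered list of $m$ distinct points of $[N]$, and restrictions to $\tau$ are regarded as objects on $[m]$.

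An $m$-tuple $\tau$ is \emph{decided} if $G$ takes exactly one value, denoted $G_\tau$, on those restrictions $d'|_\tau$, $d'\in\cK_m$, that lie in its domain. We call $m$ \emph{adequate} if a fraction at least $1-1/m$ of the $m$-tuples are decided. Let $\hat m$ be the largest adequate $m$, if there is one. Let $\hat k$ be the lower median of $|G_\tau|$ over the decided $\hat m$-tuples. For a partition $\cP$ of $[N]$, put
\[
\Lambda(\cP)=\text{the average over all $\hat m$-tuples $\tau$ of }\ \Delta(G_\tau,\cP|_\tau),
\]
where undecided tuples contribute zero. Note that $\hat m$, $\hat k$ and $\Lambda$ depend only on the sets $\cK_m$ with $m\ge\hat m$.

We say that $d'$ is \emph{$\eps$-close} to $d$ if, for some $\lambda>0$, we have $|\lambda d'(e)/d(e)-1|\le\eps$ for all pairs $e$.

\begin{lemma}\label{lem:loss}
Suppose that $G$ is stable on a model and learns it. Let $d=d_N$, and let the random sets $\cK_m$ satisfy the following as $N\to\infty$.
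\begin{itemize}
\item[(a)] Whp, every $\cK_m$ contains a multiple of $d$.
\item[(b)] For fixed $m$ and $\eps>0$, all but a fraction $o_P(1)$ of the $m$-tuples $\tau$ are such that $d'|_\tau$ is $\eps$-close to $d|_\tau$ for every $d'\in\cK_m$.
\end{itemize}
Then $\hat m$ exists whp and tends to infinity in probability, $\hat k\ge k$ whp, and
\begin{equation}\label{eq:loss}
\max_{\cP}|\Lambda(\cP)-\Delta(\cP,\cT_N)|=o_P(1).
\end{equation}
If $G$ learns the model robustly, and (a) and (b) hold uniformly over $r_N$-corruptions $d$ with $r_N=o(N)$, then so do these conclusions. If $G$ counts the model and $d=d_N$, then $\hat k=k$ whp.
\end{lemma}
\begin{proof}
Fix $m$. By stability and scale invariance, the probability that $G$ changes its value at some distance $\eps$-close to $d_m$ tends to zero with $\eps$. This probability is also the expected fraction of $m$-tuples of the sample with that property. A fraction at most $mr_N/N$ of the tuples contain a moved point. So (a) and (b) imply that $m$ is adequate whp, and hence $\hat m\to\infty$.

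Given measurable functions $h_m\colon M^m\to[0,1]$, let $U_m$ be the average of $h_m$ over the $m$-tuples of the uncorrupted sample. One sample point changes $U_m$ by at most $m/N$. McDiarmid's inequality \cite{mcdiarmid} gives $\Pr(|U_m-\E h_m|>t)\le2e^{-2Nt^2/m^2}$, and a union bound over $m\le\log N$ yields
\begin{equation}\label{eq:ustat}
U_{\hat m}\le\limsup_{m\to\infty}\E h_m+o_P(1).
\end{equation}

Let $\xi$ be the average of $\Delta(G(d|_\tau),\cT_N|_\tau)$ over all $\hat m$-tuples. Taking $h_m=\Delta(G(d_m),\cT_m)$ gives $\xi=o_P(1)$ when $d=d_N$. In the robust case, let $h_{m,\beta}$ be the largest error of $G$ over $\beta m$-corruptions. For each $\eps>0$ there is $\beta>0$ with $\limsup_m\E h_{m,\beta}\le\eps$. Otherwise $\E h_{m_j,1/j}>\eps$ along some increasing sequence $m_j$, contradicting robustness. A fraction at most $r_N/(\beta N)$ of the tuples contain more than $\beta\hat m$ moved points. So Eq.~\eqref{eq:ustat} again gives $\xi=o_P(1)$.

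On the event in (a), $G_\tau=G(d|_\tau)$ for every decided tuple. Also, $\Delta(\cP,\cT_N)$ is the average of $\Delta(\cP|_\tau,\cT_N|_\tau)$ over all $\hat m$-tuples. By the triangle inequality, the left side of Eq.~\eqref{eq:loss} is at most $\xi+1/\hat m$.

Let $p=\frac12\min_q\mu(T_q)$. Apply Eq.~\eqref{eq:ustat} to the indicator that some $T_q$ contains fewer than $pm$ of the $m$ points. Together with Eq.~\eqref{eq:few} and $\xi=o_P(1)$, this shows that $|G(d|_\tau)|<k$ for only a fraction $o_P(1)$ of the $\hat m$-tuples. Hence $\hat k\ge k$ whp. If $G$ counts the model, apply Eq.~\eqref{eq:ustat} to the indicator of $|G(d_m)|\ne k$.
\end{proof}

\section{Anchored Clustering}\label{sec:anchor}
In this section, we fix $D\ge2$ and a reference method $G$ whose domain contains all \emph{Euclidean distances}, meaning those realised by distinct points of $\R^D$. We construct an algorithm from $G$, verify the axioms, and then show that it learns what $G$ learns.

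\subsection{Blocks and anchors}
Let $d$ be any distance on $X$. Let $B_1$ be the union of all pairs at minimum distance. Remove $B_1$ and repeat, to obtain $B_2,B_3,\ldots$; if a single point remains, it forms the last set. We call these sets \emph{blocks}. In the absence of ties, this is greedy matching.

For $3\le m\le\log n$, the \emph{anchor} $A_m$ is the smallest union $B_1\cup\dots\cup B_j$ with at least $n/m$ points. Thus $A_3\supseteq A_4\supseteq\cdots$. Consider the comparisons
\begin{equation}\label{eq:summary}
d(a,a')\ \text{ with }\ d(b,b'),\qquad d(z,a)\ \text{ with }\ d(z,a'),\qquad a,a',b,b'\in A_m,\ z\in X.
\end{equation}
Let $\cK_m$ be the set, possibly empty, of Euclidean distances on $X$ for which each of these comparisons has the same outcome ($<$, $=$ or $>$) as for $d$. These sets define $\hat m$, $\hat k$ and $\Lambda$ as in Section \ref{sec:loss}, with $N=n$.

\subsection{Anchored clustering algorithm}
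\begin{algo}[Anchored Clustering]\leavevmode
\begin{enumerate}
\item If $d$ is two-level for a partition $\cP$, return $\cP$.
\item Otherwise, if there are fewer than three blocks, or no $m$ is adequate, return $\{X\}$.
\item Otherwise, call a partition \emph{admissible} if it has at most $\hat k$ clusters and splits neither $A_{\hat m}$ nor any block. Return an admissible partition minimising $\Lambda$. Break ties by a fixed order on the partitions of the set of block indices.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:axioms}
Anchored Clustering satisfies Scale Invariance, Permutation Invariance, Richness and Monotonic Consistency.
\end{theorem}
\begin{proof}
(\textbf{Invariance}) The algorithm uses $d$ only through comparisons between its values, so it is scale-invariant. The sequence of blocks and the sets $\cK_m$ commute with relabellings. So do $\hat m$, $\hat k$ and $\Lambda$, since they treat all ordered tuples alike. Ties are broken using block indices only.

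(\textbf{Richness}) Step 1 produces every partition other than $\{X\}$. The distance with $d(1,2)=2$ and all other values $1$ is not two-level and has one block, so it produces $\{X\}$.

(\textbf{Monotonic Consistency}) Let $\cP$ be the output on $d$, and let $d'$ be a $\cP$-monotonic transformation of $d$. If $d$ is two-level for $\cP$, then so is $d'$. If $\cP=\{X\}$, all comparisons are preserved, by Lemma \ref{lem:compare}(i). In both cases the output is unchanged.

Suppose now that $\cP$ comes from Step 3. The pairs at minimum distance lie in $B_1$, so they are inner. By Lemma \ref{lem:compare}, under $d'$ they remain tied and strictly shorter than all other pairs. Thus $d'$ has the same first block and, by induction, the same sequence of blocks and the same anchors. A two-level distance has at most two blocks, so Step 1 does not apply to $d'$.

For $m\ge\hat m$, the anchor $A_m$ lies in one cluster of $\cP$. Hence the pairs in $A_m$ are inner and, for each $z$, the pairs joining $z$ to $A_m$ are either all inner or all outer. By Lemma \ref{lem:compare}(i), the comparisons \eqref{eq:summary} are unchanged, and so is $\cK_m$. Therefore $\hat m$, $\hat k$, $\Lambda$ and the admissible partitions are the same for $d'$ as for $d$, and Step 3 returns $\cP$.
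\end{proof}

\subsection{Rigidity of anchors}
Next we show that the comparisons \eqref{eq:summary} determine a large configuration approximately, up to similarity. An anchor is selected by the data and need not fill any open set, so we work with sets of positive measure.

\begin{lemma}\label{lem:rigid}
Let $D\ge2$, let $Y_n\subseteq Z_n\subset\R^D$ be finite sets, and let $\psi_n\colon Z_n\to\R^D$ be injective. Suppose that, for $a,a',b,b'\in Y_n$ and $z\in Z_n$,
\begin{align}
|a-a'|<|b-b'|&\ \Longrightarrow\ |\psi_n(a)-\psi_n(a')|<|\psi_n(b)-\psi_n(b')|,\label{eq:r1}\\
|z-a|<|z-a'|&\ \Longrightarrow\ |\psi_n(z)-\psi_n(a)|<|\psi_n(z)-\psi_n(a')|.\label{eq:r2}
\end{align}
Suppose that the closed set $E$ of limits of sequences $a_n\in Y_n$ has positive volume. Then, along a subsequence, there are similarities $\sigma_n$ such that, for every $R$,
\[
\sup\{|\sigma_n\psi_n(z)-z| : z\in Z_n,\ |z|\le R\}\to0.
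\]
\end{lemma}
\begin{proof}
(\textbf{Normalisation}) By the Lebesgue density theorem, after applying one similarity to all $Z_n$ we may assume
\[
\operatorname{vol}(B(0,3)\setminus E)<\operatorname{vol}B(0,\tfrac12)/(D+2).
\]
Then $E_0=E\cap B(0,\frac12)$ has positive volume. Moreover, every set of at most $D+2$ points with diameter at most $2$ has a translate in $E$: put one of its points at the origin, translate by a uniformly random vector in $B(0,\frac12)$, and use a union bound. In particular, there are $p_n,q_n\in Y_n$ converging to points at distance $1$. Rescale $\psi_n$ so that $|\psi_n(p_n)-\psi_n(q_n)|=1$.

Let $\varphi_n(t)$ be the maximum of $|\psi_n(a)-\psi_n(a')|$ over $a,a'\in Y_n$ with $|a-a'|\le t$. By Helly's selection theorem, along a subsequence $\varphi_n$ converges pointwise to a non-decreasing function $\varphi\colon(0,\infty)\to[0,\infty]$. Suppose that $a_n,a_n'\in Y_n$ and $|a_n-a_n'|\to t>0$. For $0<s<t<u$, Eq.~\eqref{eq:r1} gives, eventually,
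\begin{equation}\label{eq:sandwich}
\varphi_n(s)\le|\psi_n(a_n)-\psi_n(a_n')|\le\varphi_n(u).
\end{equation}
So the middle term tends to $\varphi(t)$ if $\varphi$ is continuous at $t$. Applying Eq.~\eqref{eq:sandwich} to $p_n,q_n$ gives $\varphi(s)\le1\le\varphi(u)$ for $s<1<u$.

(\textbf{Small distances}) Put $c=\sqrt{2+2/D}\in(1,2)$. Two regular $D$-simplices of side $t$ on opposite sides of a common facet have apexes at distance $ct$. Let $t<1$, with $\varphi$ continuous at $t$ and $ct$, and take such a configuration in $E$. The images of approximating points accumulate, after translation, at a configuration in $\R^D$ in which all edges of the two simplices have length $\varphi(t)$. Its apexes coincide or are mirror images, so $\varphi(ct)\in\{0,c\varphi(t)\}$. As $\varphi$ is non-decreasing, $\varphi(ct)=c\varphi(t)$. In the same way, collinear triples give $\varphi(s+t)\le\varphi(s)+\varphi(t)$ whenever $s+t<c$ and $s$, $t$, $s+t$ are continuity points.

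Call $t\in(0,c)$ \emph{regular} if $\varphi$ is continuous at $itc^{-j}$ for all integers $i\ge1$, $j\ge0$. All but countably many $t$ are regular. Let $s,t$ be regular and $h=tc^{-j}$. For large $j$,
\[
\varphi(s)\le\varphi(\lceil s/h\rceil h)\le\lceil s/h\rceil\,\varphi(h)=\lceil s/h\rceil\,h\,\varphi(t)/t.
\]
Letting $j\to\infty$ gives $\varphi(s)/s\le\varphi(t)/t$. By symmetry and monotonicity, $\varphi(t)/t$ is constant on $(0,c)$. The normalisation forces this constant to be $1$.

Thus $\psi_n$ asymptotically preserves the distance between any two sequences in $Y_n$ with limits in $E_0$. (For equal limits, use the upper bound in Eq.~\eqref{eq:sandwich}.) Choose $D+1$ affinely independent points of $E_0$ and sequences approximating them. Compose $\psi_n$ with isometries so that the images of these sequences converge to the same $D+1$ points. A point is determined by its distances to them, so
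\[
\psi_n(a_n)\to a\quad\text{whenever } a_n\in Y_n\text{ and }a_n\to a\in E_0.
\]

(\textbf{All points}) If the conclusion fails, then along a subsequence there are $z_n\in Z_n$ with $z_n\to z$ such that $w_n=\psi_n(z_n)$ either converges to some $w\ne z$, or tends to infinity with $w_n/|w_n|\to u$. Put $g(a)=|a-w|^2$ in the first case and $g(a)=-u\cdot a$ in the second. Square the right side of Eq.~\eqref{eq:r2} and pass to the limit, in the second case after subtracting $|w_n|^2$ and dividing by $2|w_n|$. This gives
\begin{equation}\label{eq:g}
|a-z|<|a'-z|\ \Longrightarrow\ g(a)\le g(a')\qquad(a,a'\in E_0).
\end{equation}
The vectors $a-z$ and $\nabla g(a)$ are linearly independent for all $a$ outside one line. As $D\ge2$, there is a density point $a\in E_0$ of $E_0$ outside that line. Choose a cone with non-empty interior on which $v\cdot(a-z)\ge\gamma|v|$ and $v\cdot\nabla g(a)\le-\gamma|v|$, for some $\gamma>0$. There are arbitrarily small $v\ne0$ in this cone with $a'=a+v\in E_0$, which contradicts Eq.~\eqref{eq:g}.
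\end{proof}

\subsection{A universality theorem for Monotonic Consistency}
\begin{theorem}\label{thm:mono}
Let $G$ be stable on a Euclidean model in $\R^D$, $D\ge2$. If $G$ learns the model, counts it, or learns it robustly, then Anchored Clustering does the same.
\end{theorem}
\begin{proof}
Let $y_1,\dots,y_n$ be the observed points and $d$ their distance, where at most $r_n=o(n)$ points have been moved. We take $r_n=0$ except in the robust case, and all estimates are uniform over the corruptions. Almost surely, the empirical measures of the sample converge weakly to $\mu$, all sample distances are distinct, and no $D+2$ sample points lie on a sphere. We work on this event.

(\textbf{Accuracy}) Condition (a) of Lemma \ref{lem:loss} holds because $d\in\cK_m$. For (b), fix $m$, $R$ and $\eps$. We claim that, for large $n$, every $d'\in\cK_m$ has a multiple that is within $\eps/R$ of $d$ on all pairs $\{i,j\}$ with $|y_i|,|y_j|\le R$.

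Suppose that the claim fails along a subsequence. The measures $n^{-1}\sum_{i\in A_m}\delta_{y_i}$ have mass at least $1/m$. They are dominated by the empirical measures of the observed points, which converge to $\mu$. So a further subsequence converges weakly to a non-zero measure $\nu\le\mu$. The support of $\nu$ has positive volume, and each of its points is a limit of anchor points. Let $\psi_n$ map the observed points to a configuration realising the offending $d'$. The definition of $\cK_m$ gives Eqs.~\eqref{eq:r1} and \eqref{eq:r2}, and Lemma \ref{lem:rigid} yields a contradiction.

By the claim, $d'|_\tau$ is $\eps$-close to $d|_\tau$ whenever the points of $\tau$ lie in $B(0,R)$ and are at least $1/R$ apart. The limiting fraction of such tuples tends to one as $R\to\infty$. This proves (b), so Lemma \ref{lem:loss} applies.

(\textbf{A good admissible partition}) A block with no moved point has at most two points. Consider a block with $u\ge1$ moved points. The pairs defining it have equal length, so at most one of them joins two unmoved points, and each moved point is joined to at most $D+1$ unmoved ones. The block therefore has at most $(D+4)u$ points. Consequently, there are at least three blocks for large $n$, Step 3 is reached whp, and
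\[
|A_{\hat m}|\le n/\hat m+(D+4)r_n+2=o_P(n).
\]

Take an $\eps$-core $K$ with margin $\delta$. Call a block \emph{good} if it consists of two unmoved points of $K$ less than $\delta$ apart. A good block lies in one target cluster. Once the minimum remaining distance in the construction of the blocks reaches $\delta$, the remaining points are $\delta$-separated, so only $O(1)$ of them lie in the compact set $K$. Hence, whp, all but $2\eps n+(D+4)r_n+O(1)$ points lie in good blocks.

Assign each good block outside $A_{\hat m}$ to its target cluster, and all other points to the first target cluster. This partition is admissible whp, since $\hat k\ge k$, and its distance from $\cT_n$ is at most $4\eps+o_P(1)$. By Eq.~\eqref{eq:loss}, the output satisfies the same bound. As $\eps$ is arbitrary, its error is $o_P(1)$.

If $G$ counts the model, then whp the output has at most $\hat k=k$ clusters. It has at least $k$ whp, by Eq.~\eqref{eq:few}.
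\end{proof}

The hypothesis $D\ge2$ cannot be dropped from this theorem (Example \ref{ex:line}).

\section{Kleinberg's Consistency on Large Samples}\label{sec:probe}
In this section, we consider Kleinberg's original axiom. A general $\cP$-transformation can reorder the inner distances at will, so an anchor no longer protects any information. What survives is an upper bound on an inner distance, or a lower bound on an outer one. We recover the geometry from such bounds, for an arbitrary reference method $G$ and in an arbitrary model.

\subsection{Probe clustering algorithm}
Put $\ell=\lfloor\log n\rfloor$, $\zeta=\ell^{-1/4}$ and $\Gamma=\{e^{q/\ell}:q\in\mathbb Z,\ |q|\le\ell^2\}$. The points $1,\dots,\ell$ are \emph{landmarks}. A \emph{test} is a quadruple $(i,j,s,t)\in[\ell]^2\times\Gamma^2$, and there are at most $9\ell^6$ tests. For each test we reserve, by label, $\ell$ further points, called its \emph{probes}. All remaining points are \emph{ordinary}. For the finitely many $n$ with $\ell<3$ or with too few points for this, the algorithm returns $\{X\}$.

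The \emph{value} of a probe $p$ of the test $(i,j,s,t)$ is
\[
v_p=\min\{d(p,i)/s,\ d(p,j)/t\}.
\]
Order all probes by increasing value, breaking ties by label. The first three quarters, rounded up, \emph{pass}, and the others \emph{fail}. Let $u(i,j,s,t)$ be the fraction of the probes of this test that pass, and write $u(i,s)=u(i,i,s,s)$. Let $\cK$ be the set of distances $d'$ on $[\ell]$ such that, for all tests with $i\ne j$,
\begin{align}
u(i,j,s,t)<u(i,s)+u(j,t)-3\zeta&\ \Longrightarrow\ d'(i,j)\le s+t,\label{eq:upper}\\
u(i,j,s,t)>u(j,t)+2\zeta&\ \Longrightarrow\ d'(i,j)\ge t-s.\label{eq:lower}
\end{align}
Define $\Lambda$ as in Section \ref{sec:loss}, with $N=\ell$ and $\cK_m=\cK$ for all $m$.

Put $\kappa=\lceil\log\ell\rceil$. A \emph{prototype rule} $\rho=(S,\pi)$ is a non-empty set $S\subseteq[\kappa]$ together with a partition $\pi$ of $S$. For a distance $d'$ on $[N]$, $N\ge\kappa$, let $\rho(d')$ be the partition in which each point joins the cluster of its nearest point of $S$, with ties broken by label.

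\begin{algo}[Probe Clustering]\leavevmode
\begin{enumerate}
\item Choose the first prototype rule $\rho=(S,\pi)$, in a fixed order, that minimises $\max_{d'\in\cK}\Lambda(\rho(d'))$. If no $m$ is adequate, take $S=\{1\}$.
\item Partition $S$ by $\pi$. Each other landmark starts a cluster of its own.
\item Each failing probe is a singleton. Each passing probe joins the cluster of the landmark attaining its value. Each ordinary point joins the cluster of its nearest point of $S$. Ties are broken by label.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:probeaxioms}
Probe Clustering satisfies Scale Invariance and Consistency.
\end{theorem}
\begin{proof}
Scaling changes neither the set of passing probes nor any choice in Step 3. Steps 1 and 2 depend only on that set. This proves Scale Invariance.

Let $\cP$ be the output on $d$, and apply a $\cP$-transformation. A passing probe shares a cluster with the landmark attaining its value, so its value does not increase. A failing probe is a singleton, so its value does not decrease. Hence the same probes pass, and Steps 1 and 2 are unchanged. For a passing probe or an ordinary point, the landmark chosen before is no further away, and the landmarks in other clusters are no nearer. So the landmark chosen now lies in the same cluster, and the output is $\cP$.
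\end{proof}

\subsection{A universality theorem for Consistency}
We first show that the probes measure the distances between landmarks. Let $\theta$ be the largest value of a passing probe.

\begin{lemma}\label{lem:probes}
In any model, with $d=d_n$, the set $\cK$ contains $d_\ell/\theta$ whp. For each $\eps>0$ and each pair of distinct landmarks $i,j$, the probability that
\begin{equation}\label{eq:accurate}
|\theta d'(i,j)/d(i,j)-1|\le\eps\quad\text{for all }d'\in\cK
\end{equation}
tends to one, uniformly in the pair.
\end{lemma}
\begin{proof}
All but a fraction $o_P(1)$ of the probes have both landmark distances in $[e^{-\ell/4},e^{\ell/4}]$. The value of such a probe is within a factor $e^{\ell/4}$ of $1/\max(s,t)$. The fraction of tests with $\max(s,t)\ge e^{-\ell/4}$ tends to $55/64>3/4$, and the fraction with $\max(s,t)\le e^{\ell/4}$ tends to $25/64>1/4$. Hence $e^{-\ell/2}\le\theta\le e^{\ell/2}$ whp.

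Given the landmarks, the values of the probes of one test are independent, with distribution function $r\mapsto\mu(B(x_i,rs)\cup B(x_j,rt))$, where balls are closed. This function is continuous, because spheres are null. So almost surely there are no ties, and a probe passes exactly when its value is at most $\theta$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, the empirical distribution function of $\ell$ independent values is uniformly within $\zeta$ of the true one, except with probability at most $2e^{-2\ell\zeta^2}$. Thus, except with probability at most $18\ell^6e^{-2\sqrt\ell}$, every test satisfies
\begin{equation}\label{eq:dkw}
\big|u(i,j,s,t)-\mu(V_i\cup V_j)\big|\le\zeta,\qquad V_i=B(x_i,\theta s),\quad V_j=B(x_j,\theta t).
\end{equation}
On this event, the hypothesis of Eq.~\eqref{eq:upper} forces $V_i\cap V_j\ne\emptyset$, so $d(i,j)\le\theta(s+t)$. The hypothesis of Eq.~\eqref{eq:lower} forces $V_i\not\subseteq V_j$, so $d(i,j)\ge\theta(t-s)$. Hence $d_\ell/\theta\in\cK$.

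Now let $\eps<1$, $b=d(i,j)$ and $a=\eps b/6$. The law of $(x_i,x_j)$ does not depend on $i$, $j$ or $n$, and $x_i$ lies in the support of $\mu$ almost surely. So whp, uniformly in the pair, $\mu(B(x_i,a))>6\zeta$ and $\theta\Gamma$ meets each of the intervals
\[
[a,2a],\qquad[b+2a,b+3a],\qquad[b-4a,b-3a].
\]
Choose $\theta s$ in the first. If $\theta t$ is in the second, then $V_i\subseteq V_j$, so the hypothesis of Eq.~\eqref{eq:upper} holds by Eq.~\eqref{eq:dkw}. This gives $\theta d'(i,j)\le b+5a$ for all $d'\in\cK$. If $\theta t$ is in the third, then $V_i\cap V_j=\emptyset$, so the hypothesis of Eq.~\eqref{eq:lower} holds. This gives $\theta d'(i,j)\ge b-6a$.
\end{proof}

\begin{theorem}\label{thm:cons}
Let $G$ be a reference method. Every model that $G$ learns, and on which it is stable, is learned by Probe Clustering. All these models are also learned by
\begin{itemize}
\item[(i)] one algorithm satisfying Scale Invariance, Almost-Richness and Consistency;
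\item[(ii)] one algorithm satisfying Scale Invariance, Richness and Monotonic Consistency.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:probes}, the expected fraction of landmark pairs violating Eq.~\eqref{eq:accurate} tends to zero. So Lemma \ref{lem:loss} applies with $N=\ell$.

Take an $\eps$-core $K$ with margin $\delta$. Almost every point of $K$ lies in the support of $\mu|_K$. We can therefore fix $L$ such that, with $S=\{i\le L:x_i\in K\}$, a new sample point lies in $K$ and within $\delta$ of some $x_i$, $i\in S$, with probability at least $1-2\eps$. Let $\rho^*=(S,\cT_\ell|_S)$, or any rule if $S$ is empty. This is a prototype rule once $\kappa\ge L$.

Suppose that a landmark $j$ lies in $K$, is within $\delta$ of $S$, and satisfies Eq.~\eqref{eq:accurate} with tolerance $1/2$ for all $i\le L$, $i\ne j$. Under $\theta d'$, for any $d'\in\cK$, it is within $3\delta/2$ of a point of $S$ from its own target cluster, and further than $3\delta/2$ from those of other target clusters. So $\rho^*(d')$ assigns $j$ correctly. The expected fraction of other landmarks is at most $2\eps+o(1)$. Since $\eps$ is arbitrary,
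\[
\min_\rho\max_{d'\in\cK}\Delta(\rho(d'),\cT_\ell)=o_P(1).
\]
By Eq.~\eqref{eq:loss}, and since $d_\ell/\theta\in\cK$ whp, the rule $\hat\rho$ chosen in Step 1 has $\Delta(\hat\rho(d_\ell),\cT_\ell)=o_P(1)$.

To pass from $\ell$ to $n$ points, condition on $x_1,\dots,x_\kappa$. Each prototype rule then defines a fixed partition of $M$. So $\Delta(\rho(d_N),\cT_N)$ has conditional mean within $2\kappa/N$ of a number that does not depend on $N$, and each remaining sample point changes it by at most $2/N$. There are at most $(\kappa+1)^\kappa=e^{o(\ell)}$ rules. McDiarmid's inequality, for $N=\ell$ and $N=n$, gives
\[
\max_\rho|\Delta(\rho(d_\ell),\cT_\ell)-\Delta(\rho(d_n),\cT_n)|=o_P(1).
\]
The output agrees with $\hat\rho(d_n)$ on the $n-o(n)$ ordinary points, so Probe Clustering learns the model.

\smallskip
(i) If $n\le\log_2n+6$, a constant algorithm is almost rich. Otherwise, form two disjoint pairs $e_1,e_2$ from the last four points, and let $V$ be the set of remaining points. Fix $W_0\subset V$ with $\lceil\log_2n\rceil+1$ points. It has at least $n-1$ distinct partitions $\mathcal Z_1,\mathcal Z_2,\ldots$ into two clusters. The partitions $\cQ\cup\mathcal Z_{|\cQ|}$ of $V$, where $\cQ$ ranges over the partitions of $V\setminus W_0$, form an antichain. Indeed, if one refines another, then they agree on $W_0$, so they have equally many clusters and coincide. By Theorem \ref{thm:kleinberg}, this antichain is the range of a scale-invariant and consistent algorithm $F_1$ on $V$.

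If $n\,d(e_1)<d(e_2)$, make $e_1$ a cluster, make the points of $e_2$ singletons, and run $F_1$ on $V$. Otherwise, make $e_2$ a cluster, make the points of $e_1$ singletons, and run Probe Clustering on $V$. Scalings and $\cP$-transformations, for the output $\cP$, preserve the choice of branch, so Scale Invariance and Consistency hold. The first branch gives Almost-Richness, with $W=W_0\cup e_1\cup e_2$. On a sample, the second branch is taken whp.

\smallskip
(ii) If $n\ge6$ and the three distances among the last three points are distinct, make these points a cluster and run Probe Clustering on the rest. This case occurs almost surely on samples with $n\ge6$. Monotonic transformations preserve it and its output, by Lemma \ref{lem:compare} and Theorem \ref{thm:probeaxioms}. In all other cases, return $\cP$ if $d$ is two-level for $\cP$, and $\{X\}$ if $d$ is not two-level. Richness, and Monotonic Consistency in these cases, follow as in Theorem \ref{thm:axioms}. Scale Invariance is clear.
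\end{proof}

\subsection{An impossibility theorem for Consistency}
Theorem \ref{thm:cons}(i) says nothing about Permutation Invariance, counting or robustness. Each of them fails as soon as a scale-invariant and consistent algorithm can tell one cluster from several.

\begin{theorem}\label{thm:imp}
Let $F$ satisfy Scale Invariance and Consistency. Suppose that it learns a model with one cluster and a Euclidean model with at least two. Then $F$ is not permutation-invariant, does not count the first model, and does not learn the second robustly.
\end{theorem}
\begin{proof}
For large $n$, the range of $F$ has at least two elements. By Theorem \ref{thm:kleinberg}, it contains neither $\{X\}$ nor the partition into singletons. So $F$ does not count the first model. A permutation-invariant algorithm must return one of these two partitions on a constant distance, so $F$ is not permutation-invariant.

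Since $F$ learns the first model, there are distances $d_n^*$ such that $\cP_n=F(d_n^*)$ has a cluster $C_n$ with $n-o(n)$ points. Take a sample from the second model, and choose $\alpha$ with $\alpha d_n^*\ge d_n$ on all pairs. Keep the points indexed by $C_n$ in place. Translate the other clusters of $\cP_n$ so far from $C_n$, and from each other, that all outer distances exceed $\alpha\max d_n^*$. The result is an $o(n)$-corruption and a $\cP_n$-transformation of $\alpha d_n^*$. So $F$ returns $\cP_n$, and $\Delta(\cP_n,\cT_n)\to1-\sum_q\mu(T_q)^2>0$.
\end{proof}

Example \ref{ex:balls} gives two such models for which Anchored Clustering has all three properties. Table \ref{tab:summary} summarises the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & Learning & Richness & Permutation Inv. & Counting & Robustness\\
\hline
Monotonic Consistency & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\
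\hline
Consistency & \checkmark & almost & $\times$ & $\times$ & $\times$\\
\hline
\end{tabular}
\caption{What a scale-invariant algorithm can guarantee under each axiom when it imitates an arbitrary stable reference method in $\R^D$, $D\ge2$. Learning, counting and robustness are inherited from the reference method.}
\label{tab:summary}
\end{table}

\section{Characterisation of Learnable Clusterings}\label{sec:char}
In this section, we remove the hypotheses on the reference method. A class $\cC$ of Euclidean models in $\R^D$ is \emph{learnable} if some sequence of Borel maps $H_n$, from $(\R^D)^n$ to the partitions of $[n]$, learns every model in $\cC$. These maps may use coordinates and need not satisfy any axiom. The class is \emph{invariant} if it is closed under similarities of $\R^D$, applied to the measure and the target together. Thus the notion of cluster does not depend on the choice of origin, axes or unit.

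\begin{lemma}\label{lem:regular}
Let $\cC$ be a learnable invariant class with bounded densities. There is a reference method, defined on all Euclidean distances, that is stable on every model of $\cC$ and learns it. If the maps $H_n$ count every model of $\cC$, so does this method.
\end{lemma}
\begin{proof}
Approximate $H_n$ in measure, on each unit lattice cube of $\R^{Dn}$, by a map that is constant on the cubes of a finite dyadic subdivision. With summable errors, this gives a map $H_n'$ that is locally constant almost everywhere and differs from $H_n$ on a set of volume at most $e^{-n^2}$. Under a density $f$, that set has probability at most $\|f\|_\infty^ne^{-n^2}\to0$. So we may replace $H_n$ by $H_n'$.

If $x_1,\dots,x_{D+1}$ are affinely independent, there is a unique similarity $\sigma$ with $\sigma x_1=0$ and $|\sigma x_2|=1$ such that, for each $i\le D$, the $i$th coordinate of $\sigma x_{i+1}$ is positive and its later coordinates vanish. By Gram--Schmidt orthogonalisation, the points $\sigma x_j$ are continuous, scale-invariant functions of the distances. Let $G$ apply $H'_{n-D-1}$ to $\sigma x_{D+2},\dots,\sigma x_n$, and add the first $D+1$ points to the cluster of point $D+2$. If those points are affinely dependent, or $n<D+4$, let $G$ return $\{X\}$.

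Given the first $D+1$ points, the input of $H'_{n-D-1}$ is a sample from the image of the model under $\sigma$, which belongs to $\cC$. Hence $G$ is stable, and the remaining claims follow by dominated convergence.
\end{proof}

Our main result is that, for such classes, neither system of axioms restricts what can be learned.

\begin{theorem}[Universality]\label{thm:main}
Let $\cC$ be an invariant class of Euclidean models with bounded densities in $\R^D$, $D\ge2$. The following are equivalent.
\begin{itemize}
\item[(i)] $\cC$ is learnable.
\item[(ii)] One algorithm satisfying Scale Invariance, Richness, Monotonic Consistency and Permutation Invariance learns every model in $\cC$.
\item[(iii)] One algorithm satisfying Scale Invariance, Almost-Richness and Consistency learns every model in $\cC$.
\end{itemize}
If some method counts every model in $\cC$, the algorithm in (ii) can be chosen to do so. For $D=1$, the equivalence holds with Permutation Invariance omitted.
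\end{theorem}
\begin{proof}
Algorithms that learn are understood to be Borel, so (ii) and (iii) each imply (i). Ours are Borel because they depend on finitely many linear comparisons between distances. Given (i), take $G$ from Lemma \ref{lem:regular}. Theorems \ref{thm:axioms} and \ref{thm:mono} give (ii) and the counting statement. Theorem \ref{thm:cons} gives (iii) and the case $D=1$.
\end{proof}

\begin{corollary}\label{cor:examples}
Each of the following classes is learned by algorithms as in Theorem \ref{thm:main}(ii) and (iii).
\begin{itemize}
\item[(i)] Positive $C^2$ densities that vanish at infinity, have bounded derivatives up to order two, and have finitely many critical points, all non-degenerate. The target is the partition into basins of attraction of the local maxima, up to a null set.
\item[(ii)] For fixed $k$, bounded densities with finite second moment and a unique optimal set of $j$-means centres for each $j\le k$. The target is the Voronoi partition of the $k$ optimal centres.
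\end{itemize}
\end{corollary}
\begin{proof}
Both classes are invariant, so it suffices to see that they are learnable.

(i) This is the standard plug-in argument (cf.\ \cite{acq}). The Gaussian kernel estimate $\hat f$ with bandwidth $1/\log n$ converges to the density $f$ in probability, in $C^2$ on compact sets. Around each local maximum, take a closed ball on which the Hessian of $f$ is negative definite and on whose boundary $\nabla f$ points strictly inwards. Whp the same holds for $\hat f$, so each ball flows to a single maximum of $\hat f$. The stable manifolds of the other critical points of $f$ are null, so almost every point enters the interior of one of the balls in finite time under the gradient flow of $f$. By Gr\"onwall's inequality, whp it enters the same ball under the flow of $\hat f$. Grouping the sample points by their limits under that flow therefore learns the model.

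(ii) Under these hypotheses, the optimal centres of the sample converge almost surely to those of $\mu$ \cite{pollard}. Voronoi boundaries are null, so $k$-means learns the model.
\end{proof}

\section{Conclusions}
We have shown that Scale Invariance, Richness and Monotonic Consistency are compatible with every learnable, invariant notion of cluster for bounded Euclidean densities. This answers the question in \cite{ssg} about other algorithms. It also shows that these axioms cannot single out one algorithm, even up to $o(n)$ points and with Permutation Invariance added. In particular, some algorithm satisfying them converges to the basins of attraction of smooth Morse theory, which motivated Morse Clustering.

Kleinberg's Consistency is equally permissive about the limiting clusters, and his impossibility theorem is avoided by waiving Richness on $O(\log n)$ points. The gain from weakening it to Monotonic Consistency lies in exact Richness, symmetry, the exact number of clusters, and robustness.

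Two questions remain open. The first is whether either axiom forces a slower rate of convergence, since our algorithms deliberately give up $o(n)$ points and run the reference method on small subsamples. The second is whether universality holds under Consistency when Permutation Invariance is required only for distances without ties, a case that Theorem \ref{thm:imp} does not cover.

\appendix
\section{Two examples}
In this appendix, we show that the two consistency axioms are separated by simple models, and that the line is an exception to Theorem \ref{thm:mono}.

\begin{example}\label{ex:balls}
Let $D\ge2$. Consider the uniform measure on a unit ball, with one cluster, and the uniform measure on two unit balls with centres $100$ apart, with the balls as clusters. Let $t$ be the lower quartile of the observed distances. Let $G$ choose the first data point whose ball of radius $10t$ contains the most points, and return that ball and its complement, if non-empty. This method is scale-invariant. It is stable, since almost surely no distance equals $10t$.

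In both models, a random distance is at most $2/5$ with probability less than $1/4$, and at most $2$ with probability at least $1/2$. So whp $4\le10t\le20$, even after $r_n=o(n)$ points are moved. A ball of this radius about an unmoved point contains its whole unit ball, and no ball of this radius meets two unit balls. The chosen ball thus contains all but at most $r_n$ unmoved points of one cluster, and no unmoved points of another. Hence $G$ counts both models and learns them robustly. By Theorem \ref{thm:mono}, so does Anchored Clustering. By Theorem \ref{thm:imp}, no scale-invariant and consistent algorithm does either.
\end{example}

\begin{example}\label{ex:line}
Consider the uniform measure on $[0,1]\cup[3,4]$, with one cluster, and the uniform measure on $[0,1]\cup[4,5]$, with the intervals as clusters. A stable reference method counts both: split at the largest gap if it exceeds $0.55$ times the diameter.

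Couple the two samples by translating the second interval. Their distances $d$ and $d'$ then order all pairs in the same way. For small $\alpha>0$, the piecewise linear function through $(0,0)$ and the points $(\alpha d'(e),d(e))$ has all slopes at least $1$. So $\alpha d'$ is an $\{X\}$-monotonic transformation of $d$. Under Scale Invariance and Monotonic Consistency, $F(d)=\{X\}$ therefore implies $F(d')=\{X\}$. No algorithm satisfying these two axioms counts both models.
\end{example}

\end{document}
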